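# A Short Proof of the Regret Bound for Sequential Subspace Search in Functional Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shilton, Gupta, Rana and Venkatesh optimise a functional of effective dimension $d_e$ by searching a sequence of random $d$-dimensional subspaces. Their main theorem bounds the regret after $s$ subspaces by the inner-loop error plus, when $d<d_e$, a term of order $(\log(1/\delta)/s)^{2/(d_e-d)}$. We give a short, self-contained proof. After all but one of the search directions are fixed, the subspace passes close to the optimum whenever the last direction falls in a certain box, and the volume of that box gives the exponent. Like the original proof, ours takes the smoothness hypothesis to mean that the objective itself is twice differentiable. A separate example shows that two derivatives of the covariance alone would not suffice.

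## 1 Introduction

Many design problems ask for a function, such as a heating profile or a learning-rate schedule, whose quality can be measured only by a costly experiment. Shilton et al. (2020) approach such problems by running Bayesian optimisation on a succession of affine subspaces. Each is centred at the best solution so far and spanned by fresh draws from a Gaussian process. Their Theorem 1 gives a convergence rate for this method.

Two earlier results cover the extreme cases in finite dimensions. Wang et al. (2016) show for REMBO that one random subspace suffices when $d\ge d_e$, and Kirschner et al. (2019, Proposition 1) obtain the rate for LineBO, where $d=1$. For general $d$ the task is to bound from below the probability that a random subspace meets a small ball. Shilton et al. do this for a subspace whose origin has a smooth distribution, and then multiply the failure probabilities of successive iterations. In the algorithm, however, the origin is fixed by the past and the iterations are dependent.

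For a fixed origin and isotropic directions, Cartis, Massart and Otemissov (2021, Theorem 4.3) derive the required estimate from the conic Crofton formula and the intrinsic volumes of circular cones. It also follows from the beta law for the angle between a vector and a uniformly random subspace (Frankl and Maehara 1990). On either route one must first transform the directions to be isotropic, then identify the law of their span, and finally estimate an exact formula.

In this paper we replace all three steps by the volume of one box. Gram–Schmidt supplies the box, and the only quantitative fact needed about the directions is that their density is bounded below on a ball. The estimate holds for every admissible origin, so dependence between iterations causes no difficulty. The price is a cruder constant than the exact formulas give.

The remaining ingredients are borrowed. The Taylor expansion at the optimum is used in the same way by Kirschner et al. and Shilton et al. Iterating a conditional success probability is classical in random search (Solis and Wets 1981; see also Cartis et al. 2021). Fixing some columns of a random matrix and exposing the rest is a standard device (see, for example, Rudelson and Vershynin 2009).

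### 1.1 Notation

We write $\|\cdot\|$ for the norm of $L_2(\mathbb A)$ or of a Euclidean space, and $\mathcal{GP}(0,\kappa)$ for the centred Gaussian process with covariance $\kappa$. A term multiplied by $[\![d<d_e]\!]$ is present if $d<d_e$ and is zero otherwise.

## 2 Problem Statement

The objective $f:L_2(\mathbb A)\to\mathbb R$ is a draw from $\mathcal{GP}(0,K)$ with a global maximiser $\mathfrak g^*$. Shilton et al. seek $\mathfrak g^*$ among the draws from a second process $\mathcal{GP}(0,\kappa)$ on $\mathbb A$ that have norm at most $L=L_{\max}$. We record their setting explicitly.

**(A1)** The maximiser $\mathfrak g^*$ lies in the support of $\mathcal{GP}(0,\kappa)$ in $L_2(\mathbb A)$. Both $\mathfrak g^*$ and the solutions reported by the algorithm have norm at most $L$.

**(A2)** The draw $f$ is twice Fréchet differentiable.

Condition (A1) is the constraint in their problem (1). Their pseudocode does not enforce the norm bound, but their proof works inside this ball. Condition (A2) is the form in which their Lemma 2 uses the hypothesis that $K$ is twice differentiable. If one asks only for two derivatives of $K$ as a function, the bound can fail, as Proposition 1 in the supplementary material shows. Conditions on $K$ that give (A2) can be found in Da Costa et al. (2023).

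## 3 Background

### 3.1 Gaussian Processes

Let $P$ be an orthogonal projection of finite rank on $L_2(\mathbb A)$, and let $\mathfrak h\sim\mathcal{GP}(0,\kappa)$. Then $P\mathfrak h$ is a centred Gaussian vector. It takes values in a linear subspace $\mathbb V$, the range of its covariance, and has a continuous positive density there. We use two consequences.

- The support of $\mathcal{GP}(0,\kappa)$ lies in $P^{-1}(\mathbb V)$, because this set is closed and has full measure.
- Up to $\dim\mathbb V$ independent copies of $P\mathfrak h$ are almost surely linearly independent, because proper subspaces of $\mathbb V$ have probability zero.

### 3.2 The Algorithm

Fix $d\ge1$ and put $\mathfrak b_0=0$. Outer iteration $i=0,1,\dots$ has three steps.

1. Draw $\mathfrak h_i^0,\dots,\mathfrak h_i^{d-1}\sim\mathcal{GP}(0,\kappa)$, independently of each other, of $f$ and of the past.
2. Run an inner loop of Bayesian optimisation on $\mathbb U_i=\mathfrak b_i+\operatorname{span}(\mathfrak h_i^0,\dots,\mathfrak h_i^{d-1})$.
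3. Report the best point evaluated so far, $\mathfrak g^\star_{[i+1]}$, and take it as $\mathfrak b_{i+1}$.

As in the original analysis, "best" refers to the value of $f$. Ranking by noisy observations is discussed after the theorem.

## 4 Convergence Analysis

The rate depends on the following notion, taken from Shilton et al.

**Definition 1.** The *effective dimension* $d_e$ of $f$ is the least dimension of a subspace $\mathbb T\subset L_2(\mathbb A)$ whose orthogonal projection $P$ satisfies $f=f\circ P$.

### 4.1 Inner-Loop Convergence

The theorem takes the inner-loop regret bound $\epsilon_{d,\delta}$ as given. Call inner loop $i$ *accurate* if it evaluates a point $\mathfrak g$ with
$$f(\mathfrak g)\ge\sup_{\mathbb U_i}f-\epsilon_{d,\delta}.$$
Bounds of this kind usually hold only with high probability (Srinivas et al. 2010), so we allow a failure probability $\delta'=\delta-\delta^2$. For $\delta\le\frac12$ this is within a factor of two of $\delta$.

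**(A3)** At least one of the following holds:

- (a) with probability at least $1-\delta'$, all of the first $s$ inner loops are accurate;
- (b) each inner loop is accurate with probability at least $1-\delta'$, conditionally on $f$, its subspace and the earlier iterations.

### 4.2 Outer-Loop and Overall Convergence

**Theorem 1** (Shilton et al. 2020, Theorem 1). *Let $f$ have finite effective dimension $d_e$ and global maximiser $\mathfrak g^*$. Let $s\ge1$ and $\delta\in(0,1)$, and assume (A1)–(A3). Then, with probability at least $1-\delta$,*
$$
f(\mathfrak g^*)-f\big(\mathfrak g^\star_{[s]}\big)\le C\,[\![d<d_e]\!]\left(\frac1s\log\frac1\delta\right)^{\frac{2}{d_e-d}}+\epsilon_{d,\delta},\tag{1}
$$
*where $C$ depends only on $f$, $\mathfrak g^*$, $\kappa$, $d$ and $L$.*

**Proof:** The complete argument is in the first supplementary section. □

Taking $d=1$ gives the LineBO rate. Taking $d\ge d_e$ leaves only the inner-loop error, as for REMBO. The covariance $\kappa$ may be anisotropic or degenerate on $\mathbb T$, and the norm bounds in (A1) are needed only for the projections onto $\mathbb T$. The outer-loop estimate is proved for each fixed $f$. Under (A3)(a), the probabilities in the assumption and the conclusion may therefore both include the draw of $f$.

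The pseudocode of Shilton et al. ranks points by their noisy observations. Our proof still applies, because it uses only that the origins are bounded combinations of earlier draws. The reported point is then within $2\zeta$ of the best evaluated value, where $\zeta$ is the largest absolute observation error, so (1) holds with $2\zeta$ added. Some such term is unavoidable. With $d=d_e$ and an exact inner loop the right side of (1) is zero, yet noise can favour a suboptimal initial observation.

## 5 Conclusion

We have derived the regret bound for sequential subspace search from one volume computation. A subspace passes within $O(r)$ of the optimum when its last direction lands in a box with at most $d_e-d$ sides of length $r$ and all other sides of length one. A miss by $O(r)$ costs $O(r^2)$, which gives the exponent $2/(d_e-d)$.

## Supplementary: Convergence Analysis – Proof of Theorem 1

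All of the geometry is in the following lemma.

**Lemma 1.** *Let $1\le d<n$. Let $\mathbf x_1,\dots,\mathbf x_d$ be independent random vectors in $\mathbb R^n$, with a common density that is at least $c$ on the ball $\|\mathbf x\|\le2\sqrt n$. For every $\mathbf v\in\mathbb R^n$ and $r\in(0,1]$,*
$$
\Pr\Big(\operatorname{dist}\big(\mathbf v,\operatorname{span}(\mathbf x_1,\dots,\mathbf x_d)\big)\le r\sqrt n\,\|\mathbf v\|\Big)\ge c\,r^{n-d}.
$$

**Proof:** Condition on $\mathbf x_1,\dots,\mathbf x_{d-1}$, which are almost surely linearly independent. By Gram–Schmidt, choose orthonormal coordinates $\mathbb R^{d-1}\times\mathbb R\times\mathbb R^{n-d}$ in which these vectors span the first factor and $\mathbf v=(*,t,\mathbf 0)$. The box
$$[0,1]^{d-1}\times[1,2]\times[0,r]^{n-d}$$
lies in the given ball and has volume $r^{n-d}$. It therefore contains $\mathbf x_d=(*,a,\mathbf z)$ with probability at least $cr^{n-d}$. When it does,
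$$\tfrac ta\,\mathbf x_d-\mathbf v=\big(*,\,0,\,\tfrac ta\mathbf z\big).$$
A combination of $\mathbf x_1,\dots,\mathbf x_{d-1}$ cancels the first block, and the remainder has norm $|t|\,\|\mathbf z\|/a\le r\sqrt n\,\|\mathbf v\|$. ■

**Proof of Theorem 1:** Take $P$ from Definition 1 and $\mathbb V\subseteq\mathbb T$ from Section 3.1. Put $n=\dim\mathbb V\le d_e$ and $R=2L\sqrt{d_e}$. Each $\mathfrak b_i$ is a combination of earlier draws. So by (A1), the vector $\mathbf v_i=P(\mathfrak g^*-\mathfrak b_i)$ lies in $\mathbb V$ and has norm at most $2L$.

*The cost of a near miss.* Consider the ratio $(f(\mathfrak g^*)-f(\mathfrak g^*+\mathfrak u))/\|\mathfrak u\|^2$ for $\mathfrak u\in\mathbb T\setminus\{0\}$. It is continuous, and it is bounded near $0$ by Taylor's theorem, since $Df(\mathfrak g^*)=0$. By compactness it is at most some $\alpha$ for $\|\mathfrak u\|\le R$. As $f=f\circ P$, for $r\in[0,1]$ we have
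$$
\|P(\mathfrak g-\mathfrak g^*)\|\le Rr\quad\Longrightarrow\quad f(\mathfrak g^*)-f(\mathfrak g)\le\alpha R^2r^2.\tag{2}
$$
Say that iteration $i$ *hits* if some $\mathfrak g\in\mathbb U_i$ satisfies the left side of (2). Equivalently, $\mathbf v_i$ is within $Rr$ of the span of the $P\mathfrak h_i^j$.

*Some iteration hits.* If $d\ge n$, take $r=0$. The vectors $P\mathfrak h_0^j$ almost surely span $\mathbb V$, so iteration $0$ hits.

If $d<n$, let $c>0$ be the minimum of the density of $P\mathfrak h$ on the ball of radius $2\sqrt n$ in $\mathbb V$, and take
$$r=\left(\frac{2}{cs}\log\frac1\delta\right)^{\frac1{d_e-d}}.$$
We may assume $r\le1$. Otherwise (2), applied with $1$ in place of $r$, already bounds the regret of $\mathfrak g^\star_{[s]}=\mathfrak b_s$ by $\alpha R^2\le\alpha R^2r^2$. Given $f$ and the past, $\mathbf v_i$ is fixed, so by Lemma 1 iteration $i$ hits with conditional probability at least $cr^{n-d}\ge cr^{d_e-d}$. The probability that none of the first $s$ iterations hits is thus at most
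$$(1-cr^{d_e-d})^s\le\exp(-scr^{d_e-d})=\delta^2.$$

*The first hit suffices.* Let $I$ be the first iteration that hits. The probability that $I<s$ and inner loop $I$ is inaccurate is at most $\delta'$. This is immediate under (A3)(a). Under (A3)(b) it follows by summing over the disjoint events $\{I=i\}$, each of which is determined by $f$ and $\mathbb U_0,\dots,\mathbb U_i$. Hence, with probability at least $1-\delta^2-\delta'=1-\delta$,
$$
f\big(\mathfrak g^\star_{[s]}\big)\ge\sup_{\mathbb U_I}f-\epsilon_{d,\delta}\ge f(\mathfrak g^*)-\alpha R^2r^2-\epsilon_{d,\delta}.
$$
This is (1), with $C=\alpha R^2(2/c)^{2/(d_e-d)}$ if $d<n$ and $C=0$ otherwise. □

## Supplementary: The Smoothness Hypothesis

This section is not used in the proof of Theorem 1. It shows that (A2) cannot be replaced by two derivatives of the covariance.

**Proposition 1.** *There are covariances $K$ and $\kappa$, with $K$ twice continuously Fréchet differentiable, for which $f\sim\mathcal{GP}(0,K)$ has the following properties with probability $\frac12$. Its effective dimension is $2$. The algorithm with $d=1$ and exact line searches satisfies (A1) for some $L$, and (A3) with $\epsilon_{d,\delta}=0$. No constant $C$ makes the conclusion of Theorem 1 valid for all $s$ and $\delta$.*

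**Proof:** Take orthonormal $\mathfrak e_0,\mathfrak e_1\in L_2(\mathbb A)$, with associated coordinates $(x,y)$, and let $\kappa=\mathfrak e_0\otimes\mathfrak e_0+\mathfrak e_1\otimes\mathfrak e_1$. The search lines lie in this plane and have independent standard Cauchy slopes $\theta_0,\theta_1,\dots$.

Let $Z$ be the Matérn-3/2 process, that is, the stationary solution of $dZ'=-(Z+2Z')\,dx+dB$ for a Brownian motion $B$. Its covariance $\frac14(1+|x-x'|)e^{-|x-x'|}$ is $C^2$, and almost surely $Z(x)=o(|x|)$ at infinity. Let $\xi,\eta$ be standard normal variables, independent of each other and of $Z$, and put
$$F(x)=Z(x)+\eta x-\xi x^2,\qquad f(x,y)=F(x)-\xi\phi(y).$$
Here $\phi\ge0$ is a deterministic $C^2$ function, chosen below, with $\phi(0)=0$ and $\phi(y)\to\infty$ as $|y|\to\infty$. Then $f$ is a centred Gaussian process with $C^2$ covariance. Condition on $\xi>0$. Now $f\to-\infty$ at infinity in the plane, which gives $d_e=2$ and (A1).

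*The peak of $F$ is narrow.* We use the fact, familiar from Burgers turbulence (Sinai 1992; Lachièze-Rey 2009), that such a process touches its concave majorant only on a null set. We include the argument.

If $x$ maximises $F$ for some value of $\eta$, then
$$Z(x+h)+Z(x-h)-2Z(x)\le2\xi h^2\quad\text{for all }h>0.$$
For fixed $x$, the left side equals $\int_0^h(B(x+u)-B(x-u))\,du+O(h^2)$. By Brownian scaling and Blumenthal's zero-one law, the integral almost surely exceeds $h^{3/2}$ for arbitrarily small $h$. So each fixed $x$ almost surely fails the condition, and by Fubini's theorem the set of points satisfying it is almost surely null.

The largest maximiser $m(\eta)$ of $F$ is thus a nondecreasing function of $\eta$ with null range, so $m'=0$ almost everywhere. Since $\eta$ has a density, almost surely $x^*=m(\eta)\ne0$ and $m'(\eta)=0$. For all $x$, as $u\to0$,
$$F(x)+u(x-x^*)\le F(x^*)+u\,\big(m(\eta+u)-x^*\big)=F(x^*)+o(u^2).$$
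Put $\omega(\tau)=\sup\{|x-x^*|:F(x)\ge F(x^*)-\xi\tau\}$. Taking $u=\pm N\sqrt\tau$ gives $\limsup_{\tau\to0}\omega(\tau)/\sqrt\tau\le\xi/N$ for every $N>0$. Hence $\omega(\tau)=o(\sqrt\tau)$ almost surely.

*The choice of $\phi$.* By Borel–Cantelli there is a deterministic, strictly decreasing sequence $0<\tau_j\le32^{-j}$ such that, almost surely, $\omega(\tau_j)\le8^{-j}\sqrt{\tau_j}$ for all large $j$. Put $a_j=4^{-j}$ and $J_j=[2a_j,3a_j]$. Choose $\phi$ so that
$$\phi=\tau_j\ \text{ on }J_j,\qquad \phi>\tau_j\ \text{ on }[a_j,\infty)\setminus J_j.$$
To do so, join consecutive plateaux by rescaled copies of one smooth step that overshoots its upper level. The second derivatives are $O(\tau_j/a_j^2)\to0$, so setting $\phi(y)=y^4$ for $y\le0$ makes $\phi$ of class $C^2$ at the origin.

*The search is trapped.* Fix such a draw $f$ and a large $j$, and let $s=\lfloor2^{j-1}/\sqrt{\tau_j}\rfloor$. Consider the event that $\theta_0x^*\in J_j$ and $|\theta_i|\le s$ for all $i<s$. The first condition forces $|\theta_0|\le1$, and $\Pr(|\theta_i|>s)\le2/(\pi s)$. The event therefore has probability at least
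$$\frac{a_j}{2\pi|x^*|}\Big(1-\frac2\pi\Big)>5^{-j}.$$

Call a point *good* if its regret is at most $\xi\tau_j$. Good points satisfy $|x-x^*|\le\omega(\tau_j)$ and $\phi(y)\le\tau_j$. On our event, two good points on the same search line have $y$-coordinates at most $2s\,\omega(\tau_j)\le a_j$ apart. By the choice of $\phi$, if one has $y\in J_j$ then so does the other.

The first line contains the good point $(x^*,\theta_0x^*)$. By induction $\mathfrak b_1,\dots,\mathfrak b_s$ are all good and have $y\in J_j$. So with probability greater than $5^{-j}$, the regret after $s$ iterations is at least $\xi\tau_j$. For $\delta=5^{-j}$, however, the right side of (1) is $C(j\log5/s)^2=O(j^24^{-j}\tau_j)$, which is smaller than $\xi\tau_j$ for large $j$. □
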